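\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\arm}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Alg}{\textsc{Anchor-RS}}

\title{\bfseries A Short Proof of the Optimal Sample Bound for \\ Bandit Range Searching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bandit range searching, $n$ arms sit at known points of the real line, and each has an unknown mean in $[0,1]^d$. The task is to report near-optimal arms (near-Pareto-optimal ones, if $d>1$) in each of a given collection of intervals. Barman, Krishnamurthy, and Rahul proved that $O\left(\frac{nd}{\eps^2}\log\frac{\tau d}{\eps\delta}\right)$ samples suffice, where $\tau$ is the least number of points that hit all the intervals.

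We give a short proof of this theorem by means of a different algorithm. It measures about $\sqrt{n}$ random arms carefully, and stops sampling any other arm as soon as those arms make it look redundant. The analysis uses one pigeonhole argument and the inequalities of Hoeffding and Markov. It gives the bound in the tight form $O\left(\frac{n}{\eps^2}\log\frac{\tau}{\eps^d\delta}\right)$. We also prove the matching lower bound directly.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A basic task in range searching is to report the heaviest point in each of several query intervals. Barman, Krishnamurthy, and Rahul~\cite{BKR21} posed this task for weights that must be learned from noisy observations. For instance, the prices of $n$ suppliers may be public while their quality can only be tested, and a buyer may want a good supplier in each of several price bands. Each point is then an arm of a multi-armed bandit, its weight is the mean of the arm, and the cost of an algorithm is the number of samples it draws.

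Estimating every weight to within $\eps$, with overall confidence $1-\delta$, takes $O\left(\frac{n}{\eps^2}\log\frac{nd}{\delta}\right)$ samples when the weights have $d$ coordinates. The main result of~\cite{BKR21} removes $n$ from the logarithm. What matters instead is the size $\tau$ of a smallest hitting set of the intervals: $O\left(\frac{nd}{\eps^2}\log\frac{\tau d}{\eps\delta}\right)$ samples are enough. This is their Theorem~3, and the case $d=1$ is their Theorem~1.

\paragraph{Our Contributions and Techniques.}
\begin{itemize}
\item[(i)] We give one short proof of this upper bound for all $d\geq 1$ (Theorem~\ref{theorem:upper}). Our algorithm is randomized and differs from those of~\cite{BKR21}. It meets the same PAC (probably approximately correct) guarantee, and on every run it draws $O\left(\frac{n}{\eps^2}\log\frac{\tau}{\eps^d\delta}\right)$ samples.\footnote{This is slightly smaller than the bound stated in~\cite{BKR21}. The sharper form can also be extracted from the calculation in their appendix, so the contribution here is the proof.}
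\item[(ii)] For completeness, we derive the matching lower bound \cite[Theorem~7]{BKR21} from the standard change-of-measure inequality (Theorem~\ref{theorem:lower}). This part is independent of (i).
\end{itemize}

The original proof cuts the line into slabs and solves a left and a right \emph{skyline} problem in each. Its skyline algorithm runs rounds of median elimination inside the cells of a grid. An arm that matters may be replaced by a slightly worse one in every round. Each round therefore needs its own accuracy, confidence, grid, and set of representative arms, and the losses and costs must be summed over the rounds.

We avoid the chain of replacements. A random set of about $\sqrt n$ \emph{anchors} is measured carefully and never discarded, and an arm can be discarded only in favor of anchors. Hence accuracy is lost just once, and one grid and one set of representatives suffice. Two facts remain to be shown: few representatives are needed, and few arms lack anchors that can replace them. Both follow from a single pigeonhole statement (Lemma~\ref{lemma:isolated}). There are no slabs, skylines, or best-arm subroutines.

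\paragraph{Related Work.}
The only earlier proof of the theorem that we know is that of~\cite{BKR21}. It builds on the median elimination algorithm of Even-Dar et al.~\cite{EMM06} and on the scalar skyline problem of Cheu et al.~\cite{CSU18}. From~\cite{BKR21} we keep the hitting set, the grid on the weights, the union bound over representatives defined by the true weights, the use of Markov's inequality to count bad estimates, and the final selection of empirically undominated arms.

Pruning against a random subset is a classical idea; see Clarkson~\cite{Cla95} and Karger et al.~\cite{KKT95}. Lemma~\ref{lemma:consequences}(ii) below is an instance of the sampling lemma of G\"artner and Welzl~\cite{GW01}, and we include its proof. Chen et al.~\cite{CGL16} applied sampling and pruning to bandits, in a recursive algorithm for matroid constraints. Two algorithms for finding a single best element are closer to ours. Falahatgar et al.~\cite{FHOPR17} select an anchor from a random subset and prune against it using noisy comparisons; we borrow their term. Hassidim et al.~\cite{HKS20} eliminate arms at a fixed accuracy with linearly growing sample sizes, and they use a random subset to handle instances with many near-best arms. Our addition is a discarding rule and a counting lemma that make this approach work for all intervals and all dimensions at once.

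The lower bound uses the arrangement of points and intervals from~\cite{BKR21}. Its comparison of instances that differ in one good arm follows the top-$k$ lower bound of Kalyanakrishnan et al.~\cite{KTAS12}.

\section{Notation and Preliminaries}
\label{section:notation}

We use the model of~\cite{BKR21}. Each arm $a\in[n]=\{1,\ldots,n\}$ has a known location $p_a\in\mathbb{R}$ and an unknown distribution on $[0,1]^d$, from which we can draw independent samples. The mean $\mu_a$ of this distribution is the \emph{weight} of $a$. An instance $(\mathcal{P},\mathcal{I})$ consists of the locations and a finite, nonempty collection $\mathcal{I}$ of closed intervals of positive length. Write $\arm(I)=\{a\in[n] : p_a\in I\}$.

Throughout, $\norm{\cdot}$ is the maximum norm and $\one=(1,\ldots,1)$. For vectors, $x\geq y$ and $x>y$ mean that the inequality holds in every coordinate. We take $\eps,\delta\in(0,1)$. Asymptotic expressions assume $\eps\leq 1/2$.

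\begin{definition}[$\eps$-Pareto optimality]
\label{definition:pareto}
A set $T\subseteq\arm(I)$ is $\eps$-Pareto optimal for $I$ if, for every $b\in\arm(I)$,
\begin{itemize}
\item[(a)] some $a\in T$ satisfies $\mu_a\geq\mu_b-\eps\one$, and
\item[(b)] no $a\in T$ satisfies $\mu_b\geq\mu_a+\eps\one$.
\end{itemize}
\end{definition}

\begin{definition}[$(\eps,\delta)$-PAC guarantee]
An algorithm is $(\eps,\delta)$-PAC if, on every instance and for all arm distributions, with probability at least $1-\delta$ it returns an $\eps$-Pareto optimal set for each $I\in\mathcal{I}$ simultaneously.
\end{definition}

For $d=1$, the problem in~\cite{BKR21} asks for one arm per interval whose weight is within $\eps$ of the largest. Any member of $T$ will do, by (b), and $T$ is nonempty whenever $\arm(I)$ is, by (a). So this case needs no separate treatment.

\paragraph{Hitting Set and Classes.}
A \emph{hitting set} is a set of reals that meets the interior of every interval in $\mathcal{I}$. Fix a smallest one, $H$, and let $\tau=|H|$. Put
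\[
\eta=\eps/7 \qquad\text{and}\qquad K=2\tau\lceil 1/\eta\rceil^d .
\]
Partition $[0,1]^d$ into $\lceil 1/\eta\rceil^d$ cubical \emph{cells} of side at most $\eta$. A \emph{class} is a nonempty set of the form
\[
\{a\in\arm(I) : \mu_a\in Q\}, \qquad \text{where $I\in\mathcal{I}$ and $Q$ is a cell.}
\]
Classes may overlap. They depend on the true weights and appear only in the analysis.

\section{Bandit Range Searching with Weights of Any Dimension}
\label{section:upper}

\subsection{Isolated Arms}

\begin{definition}[Isolated arms]
Let $X\subseteq[n]$. An arm $a$, which may or may not belong to $X$, is $X$-isolated if some class contains $a$ and is disjoint from $X\setminus\{a\}$.
\end{definition}

\begin{lemma}
\label{lemma:isolated}
For every $X\subseteq[n]$, at most $K$ members of $X$ are $X$-isolated.
\end{lemma}
\begin{proof}
For each $X$-isolated $a\in X$, choose a class that isolates it, given by an interval $I_a$ and a cell $Q_a$, and choose a point $e_a\in H\cap I_a$. Label $a$ by $Q_a$, by $e_a$, and by whether $p_a\geq e_a$. There are $K$ possible labels. Suppose that two arms $a\neq b$ get the same label, with $p_b$ at least as close to $e_a$ as $p_a$ is. Then $p_b$ lies between $e_a$ and $p_a$, so $p_b\in I_a$. Since also $\mu_b\in Q_a$, the class chosen for $a$ contains $b$, a contradiction.
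\end{proof}

We apply this lemma to a minimal set and to a random set.

\begin{lemma}
\label{lemma:consequences}
(i) Some set $W$ of at most $K$ arms meets every class.
(ii) If $R$ contains each arm independently with probability $\rho>0$, then the expected number of $R$-isolated arms is at most $K/\rho$.
\end{lemma}
\begin{proof}
For (i), let $W$ be inclusion-minimal among the sets that meet every class. By minimality, all its members are $W$-isolated, so $|W|\leq K$. For (ii), whether $a$ is $R$-isolated depends only on $R\setminus\{a\}$. Hence
\[
\rho\sum_a\Prob\{a\text{ is $R$-isolated}\}=\sum_a\Prob\{a\in R\text{ and $a$ is $R$-isolated}\}\leq K. \qedhere
\]
\end{proof}

\subsection{Algorithm and Analysis}

The algorithm draws samples in \emph{batches} of size $m$, and takes at most $J$ batches from any arm, where
\[
\beta=\frac{\delta}{4K},\qquad m=\left\lceil\frac{2}{\eta^2}\ln\frac1\beta\right\rceil,\qquad J=\left\lceil\beta\sqrt n\,\right\rceil .
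\]
Write $\muhat_{a,j}$ for the average of the samples in the first $j$ batches of arm $a$. We call $\muhat_a\coloneqq\muhat_{a,J}$ the \emph{full estimate} of $a$.

\begin{algorithm}[ht]
\small
\caption{$\Alg$: $(\eps,\delta)$-PAC algorithm for bandit range searching}
\label{algorithm:anchor}
{\bf Input:} An instance $(\mathcal{P},\mathcal{I})$, sample access to its $n$ arms, and $\eps,\delta\in(0,1)$. \\
{\bf Output:} A set $T_I\subseteq\arm(I)$ for each $I\in\mathcal{I}$. \\
{\bf Budget:} If about to exceed $2n$ batches in total, stop and return empty sets.
\begin{algorithmic}[1]
\State Put each arm into the set $R$ of \emph{anchors} independently with probability $1/\sqrt n$. Draw $J$ batches from each anchor.
\State For each arm $a\notin R$, draw batches $j=1,\ldots,J$ one at a time. Discard $a$, and stop sampling it, as soon as \label{line:discard}
\[
\text{every $I\in\mathcal{I}$ with $a\in\arm(I)$ has an anchor $r\in\arm(I)$ such that $\norm{\muhat_r-\muhat_{a,j}}\leq 3\eta$.}
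\]
\State Let $C$ be the set of arms not discarded, anchors included. \Comment{Each has a full estimate}
\State \Return $T_I=\{a\in C\cap\arm(I) : \text{no } c\in C\cap\arm(I) \text{ has } \muhat_c>\muhat_a\}$ for each $I\in\mathcal{I}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{theorem:upper}
For every $d\geq1$, algorithm $\Alg$ is $(\eps,\delta)$-PAC for bandit range searching with $d$-dimensional weights. On every run, the number of samples it draws is at most
\[
\frac{200\,n}{\eps^2}\,\ln\frac{8\tau(8/\eps)^d}{\delta}
\;=\;O\left(\frac{n}{\eps^2}\log\frac{\tau}{\eps^d\delta}\right),
\]
and in particular it is $O\left(\frac{nd}{\eps^2}\log\frac{\tau d}{\eps\delta}\right)$.
\end{theorem}

\begin{proof}
The budget allows $2nm$ samples. Since $m\leq 99\,\eps^{-2}\ln(1/\beta)$ and $1/\beta\leq 8\tau(8/\eps)^d/\delta$, the sample bound follows. It remains to show that, with probability at least $1-\delta$, the algorithm run without a budget uses at most $2n$ batches and answers correctly.

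\medskip\noindent\emph{Three events.}
Imagine that $J$ batches of every arm are drawn in advance, so that all $nJ$ estimates $\muhat_{a,j}$ are defined. Call $\muhat_{a,j}$ \emph{bad} if $\norm{\muhat_{a,j}-\mu_a}>\eta$. We have $\beta\leq 7^{-d}\leq 1/(2d)$, so Hoeffding's inequality~\cite{Hoe63}, applied to each coordinate, gives
\[
\Prob\{\muhat_{a,j}\text{ is bad}\}\leq 2d\,e^{-2jm\eta^2}\leq 2d\,\beta^{4j}\leq\beta^{3j}.
\]
Thus the expected number of bad estimates of any one arm is at most $\sum_{j\geq1}\beta^{3j}\leq\beta$. Fix a set $W$ as in Lemma~\ref{lemma:consequences}(i); it depends neither on the samples nor on $R$. Let $U$ be the number of $R$-isolated arms, let $Z$ be the total number of bad estimates, and consider the following events.
\begin{itemize}
\item[$\mathcal{E}_1$:] \emph{No full estimate is bad.} Since $n\leq(J/\beta)^2$ and $\beta\leq1/2$, this fails with probability at most $n\beta^{3J}\leq\beta J^2 8^{1-J}\leq\beta$.
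\item[$\mathcal{E}_2$:] \emph{No arm of $W$ has a bad estimate.} This fails with probability at most $K\beta$.
\item[$\mathcal{E}_3$:] $(J-1)(|R|+U)+Z\leq n$. By Lemma~\ref{lemma:consequences}(ii), the left side has expectation at most
\[
\beta\sqrt n\left(\sqrt n+K\sqrt n\right)+\beta n=(K+2)\beta n .
\]
By Markov's inequality, this event fails with probability at most $(K+2)\beta$.
\end{itemize}
The three failure probabilities sum to at most $(2K+3)\beta\leq\delta$. Assume from now on that all three events hold.

\medskip\noindent\emph{The budget suffices.}
Let $a$ be an arm that is neither an anchor nor $R$-isolated. Then every interval of $\mathcal{I}$ containing $p_a$ has an anchor $r$ whose weight is in the same cell as $\mu_a$. If $\muhat_{a,j}$ is not bad, then $\mathcal{E}_1$ gives
\[
\norm{\muhat_r-\muhat_{a,j}}\leq\norm{\muhat_r-\mu_r}+\norm{\mu_r-\mu_a}+\norm{\mu_a-\muhat_{a,j}}\leq3\eta ,
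\]
so the test in Line~\ref{line:discard} is met. Hence batch $j+1$ of such an arm is drawn only if $\muhat_{a,j}$ is bad. Every other arm takes at most $J-1$ batches after its first. The total is at most $n+Z+(J-1)(|R|+U)$, which is at most $2n$ by $\mathcal{E}_3$.

\medskip\noindent\emph{The answers are correct.}
Fix $I\in\mathcal{I}$ and $b\in\arm(I)$. Since $W$ meets every class, some $w\in W\cap\arm(I)$ has $\norm{\mu_w-\mu_b}\leq\eta$. By $\mathcal{E}_2$, every estimate of $w$ is within $2\eta$ of $\mu_b$. Either $w\in C$, or $w$ was discarded and some anchor in $\arm(I)$ has its full estimate within $3\eta$ of an estimate of $w$. In both cases there is an arm
\[
c\in C\cap\arm(I)\qquad\text{with}\qquad\muhat_c\geq\mu_b-5\eta\one .
\]
Starting from $c$, and moving to an arm of $C\cap\arm(I)$ with a strictly larger full estimate for as long as possible, we reach some $a\in T_I$ with $\muhat_a\geq\muhat_c$. By $\mathcal{E}_1$, we get $\mu_a\geq\mu_b-6\eta\one$. This proves part (a) of Definition~\ref{definition:pareto}. For part (b), suppose that $a\in C\cap\arm(I)$ satisfies $\mu_b\geq\mu_a+\eps\one$. As $\eps=7\eta$, we get $\muhat_c\geq\mu_a+2\eta\one>\muhat_a$, again by $\mathcal{E}_1$. Therefore $a\notin T_I$.
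\end{proof}

\section{Lower Bound for Bandit Range Searching}
\label{section:lower}

The lower bound in~\cite{BKR21} is a reduction from a result of~\cite{CSU18} on solving many best-arm problems at once. Here we need only the basic change-of-measure inequality. Write $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Since the binary entropy is at most $\ln 2$, we have $\kl(x,y)\geq x\ln\frac1y-\ln2$.

\begin{lemma}[{Special case of \cite[Lemma~1]{KCG16}}]
\label{lemma:change}
Let $\nu$ and $\nu'$ be Bernoulli bandits that differ only in arm $a$, whose mean is $x\in(0,1)$ under $\nu$ and $x'\in(0,1)$ under $\nu'$. Let $N_a$ be the number of samples of $a$ drawn by an algorithm that halts almost surely. Then every event $F$ determined by the output satisfies\footnote{For a randomized algorithm, apply the inequality for each fixed random seed and use the joint convexity of $\kl$.}
\[
\E_\nu[N_a]\,\kl(x,x')\geq\kl\left(\Prob_\nu\{F\},\Prob_{\nu'}\{F\}\right).
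\]
\end{lemma}

\begin{theorem}
\label{theorem:lower}
Let $\eps\leq1/32$ and $\delta\leq1/4$, and let $\tau,d,n$ be positive integers with $n\geq2\tau\lceil1/(8\eps)\rceil^d$. There is an instance with $n$ arms and smallest hitting set of size $\tau$ on which every $(\eps,\delta)$-PAC algorithm draws $\Omega\left(\frac{n}{\eps^2}\log\frac{\tau}{\eps^d\delta}\right)$ samples in expectation, for some choice of arm distributions on $[0,1]^d$.
\end{theorem}

\begin{proof}
\emph{The instance.}
Let $k=\lceil1/(8\eps)\rceil\geq4$. List the vectors of $4\eps\cdot\{0,\ldots,k-1\}^d\subseteq[0,\frac12]^d$ in lexicographic order as $v_1,\ldots,v_{k^d}$. A \emph{block} consists of the \emph{sites} $t=1,\ldots,k^d$ on the line and the intervals $[0,t]$. Take $\tau$ disjoint translates of a block. The smallest hitting set then has size $\tau$, and there are $G=\tau k^d$ sites. At each site place one \emph{default} arm and $h=\lfloor n/G\rfloor-1\geq n/(3G)$ \emph{ordinary} arms. Any remaining arms lie outside all intervals and always return $0$.

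A \emph{planting} is a set $S$ of ordinary arms with at most one arm per site. Given $S$, put $\theta_a=2$ for $a\in S$, put $\theta_a=1$ for the default arms, and put $\theta_a=0$ for the other ordinary arms. An arm $a$ at site $t$ of its block returns $v_t+\frac{B}{2}\one$, where $B\sim\mathrm{Ber}(\frac12+4\eps\theta_a)$. A sample is thus equivalent to the bit $B$, and $\mu_a=v_t+(\frac14+2\eps\theta_a)\one$. Fix an $(\eps,\delta)$-PAC algorithm, and write $\Prob_S$ and $\E_S$ for its run on these distributions. We may assume that it halts almost surely for every $S$, since otherwise its expected cost is infinite for some $S$.

\medskip\noindent\emph{A correct output reveals $S$.}
Let $b$ be the arm at site $t$ with the largest $\theta_b$. Its weight exceeds that of every other arm at site $t$ by at least $2\eps$ in all coordinates. It also exceeds the weight of every arm at an earlier site $t'$ of the block by at least $2\eps$ in a coordinate where $v_t$ exceeds $v_{t'}$. By Definition~\ref{definition:pareto}, a correct answer for $[0,t]$ therefore contains $b$ and no other arm at site $t$. Let $\widehat S$ be the set of ordinary arms that appear in the answer for the interval ending at their own site. Then $\Prob_S\{\widehat S=S\}\geq1-\delta$ for every planting $S$.

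\medskip\noindent\emph{Averaging.}
Let $s=\lceil G/2\rceil$. Consider all pairs $(S,a)$ in which $S$ is a planting of size $s-1$ and $a$ is an ordinary arm at a site not used by $S$. Each such $S$ occurs in exactly $(G-s+1)h\geq n/6$ pairs. Put $q(S,a)=\Prob_{S\cup\{a\}}\{\widehat S=S\}$. Each planting $S'$ of size $s$ equals $S\cup\{a\}$ for exactly $s$ pairs, and the corresponding events $\{\widehat S=S\}$ are disjoint errors under $\Prob_{S'}$. Hence the average of $q(S,a)$ over all pairs is at most $\delta/s$.

We have $\kl(\frac12,\frac12+8\eps)=-\frac12\ln(1-256\eps^2)\leq256\eps^2$. So Lemma~\ref{lemma:change}, with $F=\{\widehat S=S\}$, gives
\[
256\eps^2\,\E_S[N_a]\geq\frac34\ln\frac1{q(S,a)}-\ln2 .
\]
By Jensen's inequality and $s/\delta\geq8$, the average of the right side over all pairs is at least $\frac34\ln\frac s\delta-\ln2\geq\frac13\ln\frac s\delta$. Therefore some $S$ satisfies
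\[
\sum_a\E_S[N_a]\geq\frac n6\cdot\frac{1}{768\eps^2}\ln\frac{G}{2\delta}.
\]
Finally, $\eps\leq1/32$ gives $k\geq\eps^{-2/5}$, and so $\ln\frac G{2\delta}\geq\frac12\ln\frac G\delta\geq\frac15\ln\frac{\tau}{\eps^d\delta}$.
\end{proof}

\section{Conclusion and Future Work}

One round of pruning against random anchors attains the optimal sample complexity of bandit range searching. The proof uses the geometry of intervals only in Lemma~\ref{lemma:isolated}, so it extends to other ranges, including the rectangles proposed in~\cite{BKR21}. Given any family of ranges, let $\sigma\geq 1$ be the largest size of a set of arms in which each arm lies in a range containing no other arm of the set. This is a form of the star number of Hanneke and Yang~\cite{HY15}. The $X$-isolated members of $X$ with weights in any one cell form such a set. Hence Lemma~\ref{lemma:isolated} and Theorem~\ref{theorem:upper} hold with $\sigma$ in place of $2\tau$. We leave open for which families of ranges the resulting bound is tight.

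\begin{thebibliography}{FHOPR17}
\small

\bibitem[BKR21]{BKR21}
S.~Barman, R.~Krishnamurthy, and S.~Rahul.
Optimal algorithms for range searching over multi-armed bandits.
arXiv:2105.01390, 2021.

\bibitem[CGL16]{CGL16}
L.~Chen, A.~Gupta, and J.~Li.
Pure exploration of multi-armed bandit under matroid constraints.
In \emph{COLT}, 2016. arXiv:1605.07162.

\bibitem[Cla95]{Cla95}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem[CSU18]{CSU18}
A.~Cheu, R.~Sundaram, and J.~Ullman.
Skyline identification in multi-armed bandits.
In \emph{ISIT}, 2018. arXiv:1711.04213.

\bibitem[EMM06]{EMM06}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

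\bibitem[FHOPR17]{FHOPR17}
M.~Falahatgar, Y.~Hao, A.~Orlitsky, V.~Pichapati, and V.~Ravindrakumar.
Maxing and ranking with few assumptions.
In \emph{NeurIPS}, pages 7060--7070, 2017.

\bibitem[GW01]{GW01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25(4):569--590, 2001.

\bibitem[HKS20]{HKS20}
A.~Hassidim, R.~Kupfer, and Y.~Singer.
An optimal elimination algorithm for learning a best arm.
In \emph{NeurIPS}, 2020. arXiv:2006.11647.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[HY15]{HY15}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem[KCG16]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
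On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016. arXiv:1407.4443.

\bibitem[KKT95]{KKT95}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan.
A randomized linear-time algorithm to find minimum spanning trees.
\emph{Journal of the ACM}, 42(2):321--328, 1995.

\bibitem[KTAS12]{KTAS12}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone.
PAC subset selection in stochastic multi-armed bandits.
In \emph{ICML}, pages 655--662, 2012.

\end{thebibliography}

\end{document}
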